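# A Short Convergence Proof for the Hybrid Relaxed-Extragradient Method for Monotone Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Kien and Wong proved that their hybrid relaxed-extragradient method converges strongly, in a real Hilbert space, to the nearest common solution of a monotone $k$-Lipschitz variational inequality and $N$ nonexpansive fixed point problems. They assume that a common solution exists, that the step sizes stay in a compact subinterval of $(0,1/k)$, that the averaging parameters stay away from $1$, and that the relaxation parameters tend to $1$. We give a short proof whose only imported results are the projection theorem and the contraction principle. The solution set is replaced by a set defined by affine inequalities. One suitable point of that set forces the whole sequence to converge in norm, and the limit is identified afterwards by continuity. The proof also removes the last assumption: the relaxation parameters may be arbitrary in $[0,1]$.

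**Key words.** Variational inequality, monotone mapping, nonexpansive mapping, hybrid method, extragradient method, metric projection, strong convergence.

**AMS subject classifications.** 47H09, 47J20, 47J25

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_Kx$ is the point of a set $K$ nearest to $x$. A mapping $A:C\to H$ is monotone if
$$\langle Au-Av,u-v\rangle\ge 0\quad\forall u,v\in C,$$
and $k$-Lipschitz-continuous, where $k>0$, if
$$\|Au-Av\|\le k\|u-v\|\quad\forall u,v\in C.$$
A $1$-Lipschitz-continuous mapping $S:C\to C$ is called nonexpansive. We write
$$F(S)=\{u\in C:Su=u\},\qquad VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.$$
Given a monotone, $k$-Lipschitz-continuous $A$ and nonexpansive $S_1,\dots,S_N$, one seeks a point of
$$\Omega=\bigcap_{i=1}^N F(S_i)\cap VI(C,A).$$

For the variational inequality alone, in Euclidean space, Korpelevich [9] proposed the extragradient iteration
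$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad 0<\lambda<1/k. \tag{1.1}$$
In infinite dimensions, norm convergence can be enforced by the hybrid step of Haugazeau [8], which projects the starting point onto an outer approximation of the solution set; see also [1,14]. Nadezhkina and Takahashi [13] combined the two ideas for one nonexpansive mapping. Their method is the case $N=1$, $\mu_n\equiv1$ of the following scheme of Ceng, Kien and Wong [5]:
$$\begin{cases}
x_0=x\in C,\\
y_n=P_C(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n),\\
t_n=P_C(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)S_nt_n,\\
C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x.
\end{cases}\tag{1.2}$$
Here $S_n$ stands for the mapping $S_i$ with $1\le i\le N$ and $i\equiv n \pmod N$.

**Theorem 1.1** [5, Theorem 3.1]. With $A$ and $S_1,\dots,S_N$ as above, suppose that $\Omega\ne\emptyset$, $0<a\le\lambda_n\le b<1/k$, $0\le\alpha_n\le c<1$, $0<\mu_n\le1$ and $\mu_n\to1$. Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ in (1.2) converge in norm to $P_\Omega x$.

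The proof in [5] first shows that every weak cluster point of $\{x_n\}$ belongs to $\Omega$. For this it uses the demiclosedness principle and Rockafellar's theorem [16] that the sum of $A$ and the normal cone of $C$ is maximal monotone. It then obtains norm convergence from the Kadec–Klee property.

The shortest alternative that we can assemble from the literature has the same plan. Minty's lemma [12] replaces Rockafellar's theorem, as in the analysis of a related method by Malitsky and Semenov [11]. The last part is delegated to the weak-to-strong convergence principle of Bauschke and Combettes [1]; see [6] for its form on a subset $C$ and [10] for a recent stochastic Haugazeau method. Beyond the estimates on the iterates, this route still needs four things:

- closedness and convexity of $\Omega$;
- the demiclosedness principle, after a proof that $x_n-S_ix_n\to0$ for each $i$;
- Minty's lemma or Rockafellar's theorem;
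- an argument passing from all weak cluster points to norm convergence.

We avoid these as separate ingredients by proving convergence before identifying the limit. The estimates use only two properties of a solution $u$, and both are affine inequalities in $u$. The set $D$ that they define therefore lies in every $Q_n$. Affine inequalities survive the passage to closed convex hulls, which yields a point $p\in D$ with $\|x-p\|\le\lim\|x-x_n\|$. The statement $p\in Q_n$ then already says that $x_n\to p$. After that, continuity of $A$ is enough to see that $p$ solves the variational inequality. The condition $\mu_n\to1$ is never needed.

Our contribution is this arrangement, and its ingredients are classical. Step 1 below is Korpelevich's estimate, derived by adding two projection inequalities as in [15]. Step 2 is Haugazeau's argument. The first condition defining $D$ is Minty's dual inequality, whose solution set is a familiar tool for nonmonotone problems [4]. The affine observations in Step 3 also underlie the usual proofs of demiclosedness and of weak-limit results for monotone mappings [2,12]. The closest precedent for our order of argument is due to Bauschke, Chen and Wang [3], who obtain norm convergence first and so dispense with demiclosedness. Their proof depends on projecting onto nested sets, whereas the sets $C_n\cap Q_n$ in (1.2) need not be nested. For the removal of weak compactness from other convergence proofs, see [7].

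## 2. Preliminaries

If $K\subset H$ is nonempty, closed and convex, the projection theorem states that $P_Kw$ exists and is unique for each $w\in H$, and that
$$\langle w-P_Kw,P_Kw-v\rangle\ge0\quad\forall v\in K. \tag{2.1}$$
In particular, $P_K$ is nonexpansive. We also use the identity
$$2\langle u-v,v-w\rangle=\|u-w\|^2-\|u-v\|^2-\|v-w\|^2, \tag{2.2}$$
and the fact that, for fixed $v$ and $w$,
$$u\mapsto\|v-u\|^2-\|w-u\|^2=\|v\|^2-\|w\|^2-2\langle v-w,u\rangle \tag{2.3}$$
is a continuous affine function.

The next lemma is a standard form of weak compactness, and any weak cluster point can serve as $p$. It also has a direct proof from (2.1).

**Lemma 2.1.** For each bounded sequence $\{w_j\}$ in $C$ there is a point $p\in C$ such that $f(p)\le\limsup_{j\to\infty}f(w_j)$ for all continuous convex $f:H\to\mathbb R$.

**Proof.** Let $K_j\subset C$ be the closed convex hull of $\{w_l:l\ge j\}$, and put $p_j=P_{K_j}0$. For $l\ge j$ we have $p_l\in K_j$, so (2.1) and (2.2) give
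$$\|p_l-p_j\|^2\le\|p_l\|^2-\|p_j\|^2.$$
Since $\|p_j\|\le\|w_j\|$, the norms $\|p_j\|$ increase to a finite limit, and $\{p_j\}$ is a Cauchy sequence. Its limit $p$ lies in every $K_j$. The sublevel sets of $f$ are closed and convex, so $f(p)\le\sup_{l\ge j}f(w_l)$ for every $j$. □

## 3. Strong Convergence Theorem

The following statement contains Theorem 1.1.

**Theorem 3.1.** Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $A:C\to H$ is monotone and $k$-Lipschitz-continuous, that $S_1,\dots,S_N:C\to C$ are nonexpansive, and that $\Omega=\bigcap_{i=1}^NF(S_i)\cap VI(C,A)\ne\emptyset$. Assume that, for all $n\ge0$,

(i) $0\le\mu_n\le1$;

(ii) $0<a\le\lambda_n\le b<1/k$;

(iii) $0\le\alpha_n\le c<1$.

Then, for every $x\in C$, the scheme (1.2) is well defined, and $\{x_n\}$, $\{y_n\}$, $\{t_n\}$ and $\{z_n\}$ converge in norm to $P_\Omega x$.

**Remark 3.1.** The equations for $y_n$ and $t_n$ both have the form $v=P_C(h-\lambda_n(1-\mu_n)Av)$ with $h$ already known. The right-hand side maps $C$ into itself with Lipschitz constant at most $bk<1$. By the contraction principle, $x_n\in C$ determines $y_n$, $t_n$ and $z_n$ uniquely.

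**Proof of Theorem 3.1.** Put
$$D=\big\{u\in C:\ \langle Av,v-u\rangle\ge0\ \text{ and }\ \|S_iv-u\|\le\|v-u\|\ \text{ for all }v\in C,\ 1\le i\le N\big\}.$$
Since $A$ is monotone and each $S_i$ is nonexpansive, $\Omega\subset D$. In particular, $D\neq\emptyset$.

**Step 1.** We claim that, whenever $x_n\in C$ is defined and $u\in D$,
$$\|z_n-u\|^2\le\|x_n-u\|^2-(1-c)(1-bk)\,r_n,\qquad r_n:=\|x_n-y_n\|^2+\|y_n-t_n\|^2. \tag{3.1}$$

Indeed, $y_n$ is the projection of $x_n-\lambda_nAy_n-\lambda_n\mu_n(Ax_n-Ay_n)$, so (2.1) gives
$$\lambda_n\langle Ay_n,y_n-v\rangle\le\langle x_n-y_n,y_n-v\rangle+bk\|x_n-y_n\|\|y_n-v\|\quad\forall v\in C. \tag{3.2}$$
Applying (2.1) to $t_n$ and using $\langle At_n,t_n-u\rangle\ge0$, we get
$$\lambda_n\langle Ay_n,t_n-u\rangle\le\langle x_n-t_n,t_n-u\rangle.$$
Add this to (3.2) with $v=t_n$. The left-hand sides sum to $\lambda_n\langle Ay_n,y_n-u\rangle\ge0$. Since $2\|x_n-y_n\|\|y_n-t_n\|\le r_n$, we obtain from (2.2)
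$$\begin{aligned}
0&\le2\langle x_n-y_n,y_n-t_n\rangle+2\langle x_n-t_n,t_n-u\rangle+bk\,r_n\\
&=\|x_n-u\|^2-\|t_n-u\|^2-(1-bk)\,r_n.
\end{aligned}$$
This proves (3.1), because convexity and $\|S_nt_n-u\|\le\|t_n-u\|$ give
$$\|z_n-u\|^2\le\alpha_n\|x_n-u\|^2+(1-\alpha_n)\|t_n-u\|^2.$$

**Step 2.** We claim that $x_n$ is defined and $D\subset Q_n$ for all $n$, that $\|x-x_n\|$ has a finite limit $d$, and that
$$x_{n+1}-x_n,\quad z_n-x_n,\quad y_n-x_n,\quad t_n-x_n,\quad S_nt_n-x_n\quad\text{all tend to }0. \tag{3.3}$$

To begin with, $Q_0=C$. If $x_n$ is defined and $D\subset Q_n$, then $D\subset C_n\cap Q_n$ by (3.1). This intersection is closed and convex by (2.3). Hence $x_{n+1}$ exists, and (2.1) says that $C_n\cap Q_n\subset Q_{n+1}$. This completes the induction.

By (2.2), the definition of $Q_n$ reads
$$\|x_n-u\|^2\le\|x-u\|^2-\|x-x_n\|^2\quad\forall u\in Q_n. \tag{3.4}$$
Taking $u\in D$ shows that $\{x_n\}$ is bounded. Taking $u=x_{n+1}$ then shows that $\|x-x_n\|$ increases to a finite limit $d$ and that $x_{n+1}-x_n\to0$. As $x_{n+1}\in C_n$,
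$$(1-c)\|S_nt_n-x_n\|\le\|z_n-x_n\|\le2\|x_{n+1}-x_n\|\to0.$$
For fixed $u\in D$ it follows that $\|x_n-u\|^2-\|z_n-u\|^2\to0$. Thus $r_n\to0$ by (3.1), and (3.3) is proved.

**Step 3.** We claim that $\{x_n\}$ converges in norm to a point $p\in D$.

Let $p$ be given by Lemma 2.1 for $w_j=x_{jN}$. The choice $f=\|x-\cdot\|$ gives $\|x-p\|\le d$. Fix $v\in C$ and $1\le i\le N$. From (3.2), (3.3) and $\lambda_n\ge a$ we have
$$\limsup_{n\to\infty}\langle Ay_n,y_n-v\rangle\le0. \tag{3.5}$$
By (3.3), each of $y_{jN}$, $t_{jN+i}$ and $S_it_{jN+i}$ differs from the bounded sequence $w_j$ by a sequence tending to $0$. Monotonicity with (3.5), and nonexpansiveness, therefore give
$$\begin{aligned}
\langle Av,w_j-v\rangle&\le\langle Ay_{jN},y_{jN}-v\rangle+o(1)\le o(1),\\
\|S_iv-w_j\|^2-\|v-w_j\|^2&=\|S_iv-S_it_{jN+i}\|^2-\|v-t_{jN+i}\|^2+o(1)\le o(1).
\end{aligned}$$
Both left-hand sides are continuous affine functions of $w_j$, so by Lemma 2.1 these functions are nonpositive at $p$. That is, $p\in D$. Hence $p$ lies in every $Q_n$, and (3.4) yields
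$$\|x_n-p\|^2\le d^2-\|x-x_n\|^2\to0.$$

**Step 4.** We claim that all four sequences converge to $p$ and that $p=P_\Omega x$.

The first assertion follows from (3.3). Since $y_n\to p$ and $A$ is continuous, (3.5) becomes $\langle Ap,p-v\rangle\le0$ for all $v\in C$. Taking $v=p$ in the definition of $D$ gives $S_ip=p$ for each $i$. Thus $p\in\Omega$. Finally, letting $n\to\infty$ in (3.4) gives
$$\|x-p\|^2+\|p-u\|^2\le\|x-u\|^2\quad\forall u\in\Omega,$$
so $p$ is the unique point of $\Omega$ nearest to $x$. □

**Remark 3.2.** Only the immediate inclusion $\Omega\subset D$ was used. The reverse inclusion, which is the substance of Minty's lemma, comes out as a consequence. If the starting point $x$ lies in $D$, then (3.4) with $u=x$ gives $x_n=x$ for all $n$, so $x=p\in\Omega$. Hence $\Omega=D$, and in particular $\Omega$ is closed and convex.

**Remark 3.3.** In [5] the limit is taken in the projection inequality for $t_n$, and $\mu_n\to1$ serves to remove the term $(1-\mu_n)At_n$. We take the limit in the inequality (3.2) for $y_n$, where that term does not occur.

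## 4. Applications

Step 3 needs only one good subsequence, so the cyclic order can be relaxed considerably.

**Theorem 4.1.** Keep the hypotheses of Theorem 3.1, and replace $S_n$ in (1.2) by $S_{\sigma(n)}$, where $\sigma(n)\in\{1,\dots,N\}$. Suppose that there are an integer $L$ and indices $n_0<n_1<\cdots$ with
$$\{\sigma(n_j+1),\dots,\sigma(n_j+L)\}=\{1,\dots,N\}\quad\forall j\ge0.$$
Then $\{x_n\}$, $\{y_n\}$, $\{t_n\}$ and $\{z_n\}$ converge in norm to $P_\Omega x$.

**Proof.** The order of the mappings enters only in Step 3. There, replace $jN$ by $n_j$, and replace $jN+i$ by an index $m$ with $n_j<m\le n_j+L$ and $\sigma(m)=i$. Since $L$ is fixed, (3.3) still gives $t_m-x_{n_j}\to0$ and $S_it_m-x_{n_j}\to0$ as $j\to\infty$. The rest is unchanged. □

The next result is [5, Theorem 4.5] without the condition $\mu_n\to1$.

**Theorem 4.2.** Let $T:C\to C$ be $m$-Lipschitz-continuous and pseudocontractive, that is, $\langle Tu-Tv,u-v\rangle\le\|u-v\|^2$ for all $u,v\in C$. Let $S_1,\dots,S_N:C\to C$ be nonexpansive, with $G=\bigcap_{i=1}^NF(S_i)\cap F(T)\ne\emptyset$. Take $A=I-T$ in (1.2), and assume (i)–(iii) of Theorem 3.1 with $k=m+1$. Then $\{x_n\}$, $\{y_n\}$, $\{t_n\}$ and $\{z_n\}$ converge in norm to $P_Gx$.

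**Proof.** The mapping $A$ is monotone and $(m+1)$-Lipschitz-continuous, and $F(T)\subset VI(C,A)$. Conversely, if $u\in VI(C,A)$, testing with $v=Tu$ gives $-\|u-Tu\|^2\ge0$. Hence $\Omega=G$, and Theorem 3.1 applies. □

**Remark 4.1.** Theorems 4.1–4.4 of [5] are likewise special cases of Theorem 3.1. They correspond, respectively, to $S_i=I$, to $A=0$, to $C=H$, and to $C=H$ with each $S_i$ the resolvent of a maximal monotone mapping. Under their remaining hypotheses, none of them needs $\mu_n\to1$.
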